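# How Stable Can Competitive Tethering Prices Be? Tight Bounds for Hybrid Pricing and Free Tethering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile collaborative Internet access, users tether traffic for one another and operators charge separately for access and tethering. Zhang, Gao, Huang, and Honig showed that competing operators may have no pure price equilibrium. We determine how close to one a pricing scheme can come, measured by the factor by which an operator can raise its profit by deviating. We assume that revenue is concave in quantity and that indifferent users follow a recommended traffic split. Under hybrid pricing, the worst-case factor is exactly 2. The lower bound needs only two operators and two users, and the upper bound holds for any number of operators, any capacities, and any Wi-Fi costs. If ties must go to the least-cost downlink, no finite factor can be guaranteed. Under free tethering, the worst-case factor for two operators with ample capacity and $I$ users is $\Theta(I/\log I)$, although hybrid pricing has an exact equilibrium in the same networks. This lower bound holds with quadratic utilities and with Wi-Fi costs that are an arbitrarily small fraction of the cellular energy costs.

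## I. Introduction

### A. Background and Motivation

Mobile collaborative Internet access (MCA) lets a user download through a neighbor's cellular link. It therefore brings mobile network operators (MNOs) into competition for each other's subscribers. Zhang *et al.* [1] proposed *hybrid pricing* for this market, under which an MNO may set a different price for each pair of a downlink and a recipient.

Their analysis leaves two gaps. First, a price competitive equilibrium (PCE) may fail to exist, even when Wi-Fi transfers cost nothing. They therefore use a quantity game, which reproduces a multi-operator PCE whenever there is one. When there is none, they do not bound what an MNO gains by leaving the proposed prices.

Second, they find that cooperative MNOs lose little from *free tethering* when energy costs are similar. Free tethering allows only one price per downlink. Its effect on competition when Wi-Fi costs are positive is not studied.

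Call an outcome a $\rho$-PCE if no MNO can earn more than $\rho$ times its profit by changing its prices. We ask two questions:

1. What is the smallest $\rho$ that any hybrid pricing scheme can guarantee?
2. How does the answer change if tethering must be free?

### B. An Illustrative Example

**Example 1.** Fix $0<\varepsilon\le 1/16$ and $c\ge2$. User $n\in\{1,2\}$ subscribes to MNO $n$. Both downlinks have capacity $K=1-\varepsilon$ and energy cost $c$, and Wi-Fi costs are zero. The operational costs are $e_1=0$ and $e_2=\varepsilon^3/8$. The utilities are $U_1(x)=(c+1)x-x^2/2$ and $U_2(x)=cx-x^2/2$.

User 2 never buys, and user 1 demands $(1-h)^+$ at price $h$. Neither MNO can quite serve the whole market, so each can secure a positive profit. At equal prices, one MNO has at most half of the traffic and almost doubles its profit by undercutting. At unequal prices, the cheaper MNO wants to raise its price or the dearer one wants to undercut, and the gain is much larger. We will show that no network forces a factor above 2.

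### C. Contributions

All results assume that each user's revenue curve is concave (Assumption 1). Table I lists them.

**Table I. Summary of results**

| Pricing | Setting | Worst-case factor | Section |
|---|---|---|---|
| Hybrid, recommended ties | All networks | Exactly 2 | IV |
| Hybrid, least-cost ties | Already two MNOs and two users | Unbounded | IV-A |
| Free tethering, recommended ties | Two MNOs, ample capacity | $\Theta(I/\log I)$ | V |

- *Limit of Hybrid Pricing.* No scheme guarantees a factor below 2. Under the least-cost tie-breaking rule of [1], no scheme guarantees any finite factor.
- *A Matching Scheme.* A new quantity game always yields a 2-PCE. It does not need the zero Wi-Fi costs assumed in the competitive analysis of [1].
- *Limit of Free Tethering.* We construct duopolies with $O(\rho\log\rho)$ users and no $\rho$-PCE. For duopolies with ample capacity, we prove that $\Omega(\rho\log\rho)$ users are necessary.

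Section II discusses earlier work and Section III gives the model. Sections IV and V treat hybrid pricing and free tethering, and Section VI concludes. Proofs are in the Appendix.

## II. Related Works

### A. Price Competition with Capacities

Non-existence of pure equilibria under capacity constraints goes back to Edgeworth. Kreps and Scheinkman [2] connected this kind of price competition to quantity competition. Dixon [3] obtained approximate pure equilibria in a single market by replicating the industry. Our bound requires neither many firms nor a single market.

Hybrid prices are a form of spatial price discrimination. Without capacities, such games have pure equilibria [4], and Proposition 1 is that classical argument. With capacities they may have none [5]. Treating the division of tied demand as part of the solution is due to Simon and Zame [6].

### B. Approximate Equilibria of Pricing Games

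Sellers who cannot discriminate among buyer groups may lack a pure equilibrium even with unlimited supply [7], [8]. The closest quantitative result that we know concerns budget-constrained data markets. There, Chaudhury *et al.* [9] rule out a 1.363-approximate equilibrium in uniform prices. They also find nonlinear prices that are 2-approximately stable against uniform deviations. Like them, we take a fixed point of an auxiliary game and lose a factor of two in implementing it. Our market and auxiliary game are different, and we allow every deviation in the strategy space.

We borrow two standard devices. Geometrically spaced demands limit what one price can earn, as in [10]. Discounting all margins by a common factor moves a buyer only toward higher margins, an observation that [11] attributes to Nisan.

## III. System Model

### A. MNOs and Users

We use the model of [1], writing $ij$ for its subscript $i\leftarrow j$.

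*Network:* The set of users is $\mathcal I=\{1,\dots,I\}$, and MNO $n$ has a nonempty set $\mathcal I_n$ of subscribers. User $j$'s downlink has capacity $C_j>0$ and operational cost $e_j\ge0$. Sending one unit over downlink $j$ to user $i$ has energy cost $c_{ij}=c_j^{\rm Down}+c_{ij}^{\text{Wi-Fi}}\ge0$. The *delivered cost* is $\tilde e_{ij}=e_j+c_{ij}$.

*Prices:* MNO $n$ chooses hybrid prices $h_{ij}\ge0$ for $i\in\mathcal I$ and $j\in\mathcal I_n$. The *delivered price* is $p_{ij}=h_{ij}+c_{ij}$.

*Traffic:* The users jointly solve

$$
\text{(UPM)}\qquad \max_{x\ge0}\ \sum_i U_i\Big(\sum_jx_{ij}\Big)-\sum_{i,j}p_{ij}x_{ij}\quad\text{s.t.}\quad\sum_ix_{ij}\le C_j\ \ \forall j.
$$

*Profit:* MNO $n$ earns $V_n=\sum_{i}\sum_{j\in\mathcal I_n}(p_{ij}-\tilde e_{ij})x_{ij}$.

**Assumption 1.** Each $U_i$ is continuous and strictly concave on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$. The revenue $R_i(x)=xU_i'(x)$ is concave.

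Concavity of $R_i$ is the relative prudence condition of [1, Assumption 2]. We allow $U_i'(0)=\infty$. For $0<x\le1$ we have $xU_i'(1)\le R_i(x)\le U_i(x)-U_i(0)$, so setting $R_i(0)=0$ makes $R_i$ continuous. In our examples, utilities also increase over all feasible quantities, as [1] requires.

### B. Approximate Equilibrium

An *outcome* consists of prices and a solution of (UPM) at those prices. The solution can be viewed as a recommendation that the users have no reason to reject.

**Definition 1.** For $\rho\ge1$, an outcome with profits $V_n$ is a **$\rho$-PCE** if no MNO $n$ earns more than $\rho V_n$ in any outcome in which the other MNOs' prices are unchanged.

Thus our upper bounds hold even if ties favor the deviator. Our lower bounds use only deviations that work under every tie-breaking rule.

The *least-cost rule* of [1, Assumption 1] selects a solution of (UPM) that minimizes $\sum_{i,j}\tilde e_{ij}x_{ij}$.

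## IV. Competitive MNOs: Hybrid Pricing

### A. Lower Bound

**Theorem 1.** *In Example 1:*

1. *there is no $\rho$-PCE with $\rho<2(1-\varepsilon)$;*
2. *there is no $\rho$-PCE with $\rho<1/(2\sqrt\varepsilon)$ whose traffic obeys the least-cost rule.*

The theorem covers every way of choosing prices, including the competitive scheme of [1]. Its second part shows that a positive result must let MNOs share traffic at tied prices.

### B. A Quantity Game That Attains the Bound

Let each MNO $n$ choose a *supply plan* $y_n=(y_{ij})_{i\in\mathcal I,j\in\mathcal I_n}\ge0$ that respects its capacities. For user $i$, write

$$
q_{in}=\sum_{j\in\mathcal I_n}y_{ij},\qquad Y_i=\sum_nq_{in},\qquad q_{i,-n}=Y_i-q_{in}.
$$

A Cournot game would set the price from the total $Y_i$. We set it from

$$
D_i=\min_n\max\{q_{in},q_{i,-n}\},\qquad P_i=U_i'(D_i).
$$

With two MNOs, this replaces the sum of the quantities by their maximum.

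Put $\kappa_{in}(y)=\min\{q_{i,-n},D_i\}$, and define

$$
\phi_i(z,\kappa)=z\,U_i'(\max\{z,\kappa\}),\qquad \phi_i(0,\kappa)=0.
$$

Given a profile $y$, MNO $n$ evaluates a plan $z_n$ by

$$
W_n(z_n;y)=\sum_i\phi_i\Big(\sum_{j\in\mathcal I_n}z_{ij},\ \kappa_{in}(y)\Big)-\sum_i\sum_{j\in\mathcal I_n}\tilde e_{ij}z_{ij}.
$$

Call $y$ a *fixed point* if each $y_n$ maximizes $W_n(\cdot\,;y)$. From a fixed point, define

$$
p_{ij}=\max\{P_i,\tilde e_{ij}\},\qquad x_{ij}=y_{ij}D_i/Y_i, \tag{1}
$$

with $x_{ij}=0$ if $Y_i=0$.

**Lemma 1.** *A fixed point exists. For any fixed point, (1) is an outcome in which $V_n\ge\frac12W_n(y_n;y)$ for all $n$.*

**Lemma 2.** *At the prices (1), no deviation earns MNO $n$ more than $W_n(y_n;y)$.*

The two lemmas give the following result.

**Theorem 2.** *Every network satisfying Assumption 1 has a 2-PCE.*

The idea is that unused supply disciplines prices. If the rivals' plans cover a user's demand, then MNO $n$ can charge her more only by first exhausting their capacity. It can try to do so by leaving other users to them. The proof of Lemma 2 shows that this costs at least as much as it gains.

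## V. Competitive MNOs: Free Tethering

### A. Benchmark

Under free tethering, $h_{ij}=a_j$ for all $i$, and deviations obey the same restriction. Let $d_i(p)$ be the maximizer of $U_i(x)-px$ over $x\ge0$.

**Definition 2.** Capacity is **ample** if $\sum_id_i(c_{ij})\le C_j$ for every $j$.

With ample capacity, each user buys $d_i(p)$ at her lowest delivered price $p$. She may divide it in any way among the links that offer that price.

**Proposition 1.** *With two MNOs and ample capacity, hybrid pricing has a 1-PCE. So does free tethering if all Wi-Fi costs are zero.*

The instability below is therefore caused by combining free tethering with positive Wi-Fi costs.

### B. Lower Bound

**Example 2.** Fix an integer $\rho\ge2$. Let $L=17\rho$ and $\eta=1/(8\rho)$, and let $T$ be the least even integer with $2^T\ge2\rho$.

*Users:* For each $u=1,\dots,(T+1)L$ there are a *client* $u$ and a *gateway* $u$, both of *level* $\lceil u/L\rceil$. Gateways of odd levels subscribe to MNO 1 and those of even levels to MNO 2. There is one further client, numbered 0. Clients subscribe to MNO 1.

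*Adjacency:* Gateway $u$ is adjacent to client $u$ and to all clients of lower levels. Client 0 has no level and is adjacent exactly to the gateways of MNO 2.

*Costs:* Operational costs are zero. The downlink energy cost is $c$ for gateways and $c+2$ for clients. The Wi-Fi cost is 1 between adjacent users and 2 between other distinct users.

*Utilities:* Gateways have utility $cx-x^2/2$. A client with *value* $v$ and *weight* $w$ has utility

$$
(c+1+v)x-\frac{v^2x^2}{8w}.
$$

Client 0 has value and weight 1. A client $u$ of level $t$ has weight $w_t=2^{T+1-t}$ and value

$$
v_u=\begin{cases}\eta\,4^{-u},&t\le T,\\ \eta^24^{-u},&t=T+1.\end{cases}
$$

*Capacities:* Every capacity equals the sum of $4w/v$ over all clients, which is ample. We then take $c$ large enough that all utilities increase over the feasible range.

**Theorem 3.** *Example 2 has at most $34\rho(\log_2\rho+4)+1$ users and has no $\rho$-PCE under free tethering. Its Wi-Fi costs are at most a fraction $2/c$ of any downlink energy cost, where $c$ can be arbitrarily large.*

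The owner of a level can charge its $L$ clients $L$ different prices. The rival reaches those clients only through gateways that they regard as identical, so it can capture only an $O(1/L)$ share of that profit. It prefers to serve the next level, where its low prices destroy the profit on all earlier levels. Profit halves with each such move. After about $\log_2\rho$ moves, returning to level 1 is worth a factor of more than $\rho$.

Gateways consume nothing in this example. Theorem 3 therefore also holds if each downlink may carry a tethering fee that is the same for all recipients. We note that the values are exponentially spread, and that the Wi-Fi costs, though small relative to $c$, are not small relative to profit margins.

### C. Matching Upper Bound

**Theorem 4.** *Consider two MNOs with ample capacity under Assumption 1. If $\rho\ge68$ and*

$$
\lfloor\rho/8\rfloor\log_2(\rho/68)\ge I,
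$$

*then free tethering has a $\rho$-PCE.*

The proof shows that any counterexample has the structure of Example 2. Its users can be ordered so that each halving of the attainable profit takes $\Omega(\rho)$ users.

Adding users with no demand and prohibitively costly downlinks does not change Example 2. Hence Theorems 3 and 4 give the following.

**Corollary 1.** *For two MNOs with ample capacity and $I$ users satisfying Assumption 1, the worst-case factor under free tethering lies between $(\frac1{34}-o(1))\,I/\log_2I$ and $(8+o(1))\,I/\log_2I$.*

## VI. Conclusion

With concave revenue and recommended ties, hybrid pricing can always bring competing MNOs within a factor of 2 of equilibrium, and no smaller factor can be guaranteed. Under free tethering, the factor can be almost linear in the number of users. Tethering prices can thus matter greatly for stability even when Wi-Fi costs are a tiny part of energy costs.

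Theorem 2 is an existence result, and we have not given an efficient algorithm for its fixed point. It also remains open whether binding capacities or additional MNOs make free tethering worse than $\Theta(I/\log I)$.

## Appendix

### A. Proof of Theorem 1

Let $h_n$ be MNO $n$'s hybrid price to user 1, and consider a $\rho$-PCE. We use two deviations.

First, an MNO that posts $\varepsilon/2$ sells at least $\varepsilon/2$. Otherwise total traffic would be below $1-\varepsilon/2$, and user 1 would buy more from it. Hence both MNOs have positive profit, $h_n>e_n$, and

$$
h_1\ge V_1\ge\varepsilon^2/(4\rho). \tag{2}
$$

Second, by posting just below the rival's price $h$, an MNO sells at least $\min\{K,1-h\}$.

*1) One MNO is served first.* Suppose that $h_n<h_m$, or that $h_1=h_2$ under the least-cost rule, in which case we put $n=1$ and $m=2$. Since $m$ sells something, $n$ sells $K$ and $m$ sells at most $\varepsilon-h_m$. Thus $h_n\le h_m<\varepsilon$, and posting just below either price sells $K$. The equilibrium conditions give

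$$
\rho(h_n-e_n)\ge h_m-e_n,\qquad \rho h_m\varepsilon\ge(h_n-e_m)K.
$$

The first inequality implies $h_m\le\rho h_n$. The second then gives $\rho^2\varepsilon\ge(1-e_m/h_n)K$.

The ratio $e_m/h_n$ is zero if $n=2$, and by (2) it is at most $\rho\varepsilon/2$ if $n=1$. If $\rho<1/(2\sqrt\varepsilon)$, we obtain $\rho^2\varepsilon\ge K/2>1/4$, a contradiction. So $\rho\ge1/(2\sqrt\varepsilon)\ge2$ in this case, which proves part 2.

*2) Equal prices with an arbitrary split.* If $h_1=h_2=h$, some MNO sells at most $(1-h)/2$. By undercutting, it sells at least $K(1-h)$ at almost the same margin. Hence $\rho\ge2K$. Together with the first case, this proves part 1. ∎

### B. Proof of Lemma 1

*1) Basic properties.* For $m\ne n$ we have $q_{i,-m}\ge q_{in}$. It follows that

$$
q_{in}\le D_i,\qquad Y_i/2\le D_i\le Y_i. \tag{3}
$$

Also $\max\{q_{in},q_{i,-n}\}\ge D_i$. So for each $i$ and $n$, exactly one of the following holds:

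- user $i$ is *covered* against $n$, meaning $q_{i,-n}\ge D_i$, and then $\kappa_{in}=D_i$;
- user $i$ is *uncovered*, and then $\kappa_{in}<q_{in}=D_i$.

In both cases $\max\{q_{in},\kappa_{in}\}=D_i$.

*2) Existence.* We have $\phi_i(z,0)=R_i(z)$, and $\phi_i(z,\kappa)=\min\{zU_i'(\kappa),R_i(z)\}$ for $\kappa>0$. Thus $\phi_i$ is concave in $z$. It is jointly continuous, because near the origin it lies between $zU_i'(1)$ and $R_i(z)$.

The functions $\kappa_{in}$ are continuous and the sets of plans are compact and convex. By Berge's theorem, $y\mapsto\prod_n\arg\max W_n(\cdot\,;y)$ is upper hemicontinuous, with nonempty compact convex values. Kakutani's theorem gives a fixed point.

*3) The outcome.* If $y_{ij}>0$, reducing it by a small $t$ lowers the term $\phi_i$ by at most $P_it$ and saves $\tilde e_{ij}t$. Optimality therefore gives

$$
y_{ij}>0\ \Longrightarrow\ \tilde e_{ij}\le P_i=p_{ij}. \tag{4}
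$$

Each $P_i$ is finite. Otherwise $Y_i=0$ and $U_i'(0)=\infty$, and an MNO would gain $tU_i'(t)-O(t)>0$ by directing $t$ units of capacity to user $i$. The prices (1) are admissible because $h_{ij}\ge e_j\ge0$.

By (3), $x\le y$, so $x$ is feasible. Each user receives $D_i$, pays $P_i=U_i'(D_i)$ on every link she uses, and has no cheaper link. Hence $x$ solves (UPM). Finally,

$$
W_n(y_n;y)=\sum_i\sum_{j\in\mathcal I_n}(P_i-\tilde e_{ij})y_{ij}.
$$

All terms are nonnegative by (4), and $x\ge y/2$ by (3). ∎

### C. Proof of Lemma 2

Let MNO $n$ deviate, let $p'$ be the resulting prices, and let $z$ solve (UPM) at $p'$. Write

$$
Z_i=\sum_jz_{ij},\qquad \zeta_i=\sum_{j\in\mathcal I_n}z_{ij},\qquad r_i=U_i'(Z_i),\qquad \delta_i=(r_i-P_i)^+.
$$

Optimality makes each $r_i$ finite. The KKT conditions give multipliers $\lambda_j\ge0$ such that $r_i\le p'_{ij}+\lambda_j$, with equality if $z_{ij}>0$. Moreover, $\lambda_j=0$ unless downlink $j$ is full.

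*1) The rivals' capacity.* Take $j\notin\mathcal I_n$. If $y_{ij}>0$, then $\lambda_j\ge\delta_i$ by (4). If $z_{ij}>0$, then $\lambda_j=r_i-p_{ij}\le\delta_i$. Therefore

$$
\sum_i\delta_i\,q_{i,-n}\le\sum_{j\notin\mathcal I_n}\lambda_jC_j\le\sum_i\delta_i(Z_i-\zeta_i).
$$

Let $\mathcal A$ be the set of users covered against $n$. If $i\in\mathcal A$ and $\delta_i>0$, then $Z_i<D_i\le q_{i,-n}$. The left side is thus at least $\sum_{i\in\mathcal A}\delta_iZ_i$, and rearranging gives

$$
\sum_i\delta_i\zeta_i\le\sum_{i\notin\mathcal A}\delta_iZ_i.
$$

Since $p'_{ij}\le r_i$ on used links, we obtain

$$
\sum_i\sum_{j\in\mathcal I_n}p'_{ij}z_{ij}\le\sum_i\min\{r_i,P_i\}\zeta_i+\sum_{i\notin\mathcal A}\delta_iZ_i. \tag{5}
$$

*2) Bounding each user's term.* Note that $r_i\le U_i'(\zeta_i)$. For $i\in\mathcal A$, user $i$'s term in (5) is therefore at most $\phi_i(\zeta_i,D_i)=\phi_i(\zeta_i,\kappa_{in})$.

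For $i\notin\mathcal A$, let $\bar R_i$ be the tangent line of $R_i$ at $D_i>0$. It lies above $R_i$, and its slope is $P_i+D_iU_i''(D_i)\le P_i$. If $r_i\le P_i$, the term is $r_i\zeta_i\le R_i(\zeta_i)\le\bar R_i(\zeta_i)$. If $r_i>P_i$, it is

$$
R_i(Z_i)-P_i(Z_i-\zeta_i)\le\bar R_i(Z_i)-P_i(Z_i-\zeta_i)\le\bar R_i(\zeta_i).
$$

*3) Comparison with the fixed point.* Obtain $\bar W_n$ from $W_n(\cdot\,;y)$ by replacing $\phi_i$ with $\bar R_i$ for each $i\notin\mathcal A$. By steps 1 and 2, the deviation earns at most $\bar W_n(z_n)$.

For $i\notin\mathcal A$, the function $\phi_i(\cdot,\kappa_{in})$ equals $R_i$ near $q_{in}=D_i$, because $\kappa_{in}<D_i$. So $\bar W_n$ and $W_n(\cdot\,;y)$ have the same value and the same directional derivatives at $y_n$. As $\bar W_n$ is concave, $y_n$ maximizes it too. Hence $\bar W_n(z_n)\le W_n(y_n;y)$. ∎

### D. Proof of Proposition 1

Let $b_i^n=\min_{j\in\mathcal I_n}\tilde e_{ij}$. Under hybrid pricing with ample capacity, the game separates across users. Suppose $b_i^n\le b_i^m$. Let $P_i$ maximize $(p-b_i^n)d_i(p)$ on $[b_i^n,b_i^m]$, set $p_{ij}=\max\{P_i,\tilde e_{ij}\}$, and serve user $i$ over the least-cost link of $n$.

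MNO $n$ cannot sell above $b_i^m$, so it is already optimal. MNO $m$ cannot sell above its own cost. With zero Wi-Fi costs, the same argument applied to aggregate demand gives prices that do not depend on the recipient. ∎

### E. Proof of Theorem 3

The number of users is $2(T+1)L+1$, and $T\le\log_2\rho+3$.

Gateways never buy, and clients buy only from adjacent gateways. A client with value $v$ and weight $w$ who pays access price $a$ generates profit

$$
g(a)=4w\,\frac av\Big(1-\frac av\Big)^+\le\min\Big\{w,\ \frac{4wa}v\Big\},\qquad g(v/2)=w. \tag{6}
$$

Let $\bar v_t$ be the largest value in level $t$. Consider a $\rho$-PCE. Let $t$ be the largest level such that some gateway of level at least $t$ is priced below $\bar v_t$. Put $t=0$ if there is no such level.

*1) Levels above $t$.* For $t'>t$, every gateway of level at least $t'$ is priced at least $\bar v_{t'}$. So clients of level $t'$ buy nothing.

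*2) Levels below $t$.* Suppose $t\ge1$. All clients of lower levels are adjacent to a gateway priced below $\bar v_t$. Consider the client who is $r\ge1$ places before the first client of level $t$. Her weight is at most $2^rw_t$. Her value is $4^r\bar v_t$ if $t\le T$, and $4^r\bar v_t/\eta$ if $t=T+1$.

Summing (6) over $r$, these clients generate at most $4w_t$ if $t\le T$, and at most $4\eta$ if $t=T+1$.

*3) The case $t\le T$.* Let $m$ own level $t+1$. It can post $v_u/2$ at each gateway $u$ of that level and 1 at its other gateways. Each client $u$ of level $t+1$ then strictly prefers gateway $u$, since the rival's adjacent gateways cost at least $\bar v_{t+1}$. This deviation earns at least $Lw_{t+1}$.

If $t=0$, then $m=1$ currently earns nothing, a contradiction.

If $t\ge1$, then $m$ reaches level $t$ only through its gateways of higher levels, each of which is adjacent to that whole level. All its sales to level $t$ therefore take place at one price. Consecutive values differ by a factor of 4, so by (6) these sales earn at most

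$$
w_t\Big(1+4\sum_{r\ge1}4^{-r}\Big)<3w_t.
$$

Client 0 generates at most $1\le w_t$. With steps 1 and 2, this gives $V_m\le8w_t$. But $Lw_{t+1}=8.5\rho w_t>\rho V_m$, a contradiction.

*4) The case $t=T+1$.* MNO 2 has no gateway adjacent to level $T+1$. If $a$ is its lowest gateway price, then $V_2\le4\eta+4a$ by step 2 and (6). It can earn 1 from client 0 by posting $1/2$ everywhere. Hence $4\eta+4a\ge1/\rho=8\eta$, and so $a\ge\eta>\bar v_1$.

MNO 1 can therefore apply the deviation of step 3 to level 1 and earn at least $L2^T\ge2\rho L$. It currently earns at most $L+4\eta<2L$, a contradiction. ∎

### F. Proof of Theorem 4

*1) Notation.* The *margin* of downlink $j$ is $a_j-e_j$. Raising negative margins to zero loses no profitable sale. So in bounding deviations we may restrict attention to nonnegative margins, and a *strategy* will mean a vector of these.

Given a strategy of MNO $n$, let $o_i$ be its lowest delivered price to user $i$. Let $\ell_i$ be the largest margin among its links with that price, and put $\pi_i=\ell_id_i(o_i)$. We say that a set of users *carries* the sum of its $\pi_i$. The MNO earns at most $\pi_i$ from user $i$. It can earn exactly $\pi_i$ if the rival's offer is not lower.

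Let $M$ be the supremum of $\sum_i\pi_i$ over both MNOs and all strategies. It is finite, since $\pi_i\le R_i(d_i(o_i))$ and demands are bounded. If $M=0$, zero margins form a 1-PCE. Otherwise, rescale money so that $M=\rho$. An MNO that earns at least 1 then satisfies its equilibrium condition.

Suppose there is no $\rho$-PCE. In particular:

$$
\text{no outcome gives both MNOs a profit of at least 1.} \tag{7}
$$

With $b_i^n=\min_{j\in\mathcal I_n}\tilde e_{ij}$, define

$$
B_i=\max\{b_i^1,b_i^2\},\qquad G_i(s)=s\,d_i(B_i+s)\quad(s\ge0).
$$

Here $G_i(s)$ is the concave function $R_i(x)-B_ix$ evaluated at the monotone function $x=d_i(B_i+s)$. So $G_i$ is quasi-concave. It is also continuous and nonnegative, and it tends to zero at infinity. Let $s_i$ be a maximizer, and number the users so that $s_1\le\dots\le s_I$.

For a strategy of MNO $n$ with rival $m$, call user $i$ *safe* if $b_i^m>o_i-\ell_i/2$, and *exposed* otherwise.

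*2) Three bounds.*

**Lemma 3.** *For every $s\ge0$ and every strategy:*

- (a) $\sum_iG_i(s)<2$;
- (b) *the safe users carry less than 2;*
- (c) *the users for whom $s$ lies weakly between $\ell_i/2$ and $s_i$ carry less than 6.*

*Proof.* (a) Suppose the sum is at least 2. Let $\mu$ be a median of $b_i^2-b_i^1$ under the weights $G_i(s)$. By symmetry, assume $\mu\ge0$. Let MNO 1 use margin $s+\mu$ everywhere and MNO 2 use margin $s$.

MNO 1 is cheaper for user $i$ exactly when $b_i^2-b_i^1>\mu$, and the two tie at equality. So ties can be split to give each MNO half of the weight. Every user pays at most $B_i+s$, at a margin of at least $s$. Both MNOs then earn at least 1, contradicting (7).

(b) Suppose the safe users carry at least 2, and let $n$ halve all its margins. Its new offer to user $i$ is at most $o_i-\ell_i/2$. Let $j$ be a link that was cheapest with margin $\ell_i$. Let $j'$ be a link that is now cheapest, with original margin $\ell'$. Then

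$$
\tilde e_{ij}+\ell_i\le\tilde e_{ij'}+\ell',\qquad \tilde e_{ij'}+\ell'/2\le\tilde e_{ij}+\ell_i/2.
$$

Adding these gives $\ell'\ge\ell_i$. Thus $n$ earns at least $\pi_i/2$ from every safe user, against every rival strategy and under every split of ties. Choose a rival strategy and traffic that give the rival at least $1/\rho$ of its best-response value. This is a $\rho$-PCE, a contradiction.

(c) An exposed user has $B_i+\ell_i/2\le o_i$, and so $\pi_i\le2G_i(\ell_i/2)$. If $s$ lies between $\ell_i/2$ and $s_i$, quasi-concavity gives $G_i(\ell_i/2)\le G_i(s)$. By (a), the exposed users in question carry less than 4. Adding (b) proves the claim. ∎

*3) Each halving needs many users.* Let $F(k)$ be the supremum of $\sum_{i\le k}\pi_i$ over both MNOs and all strategies, with $F(k)=0$ for $k\le0$. Then $F(I)=\rho$. Put $\omega=\lfloor\rho/8\rfloor$.

**Lemma 4.** *If $F(k)\ge68$, then $F(k-\omega)\ge F(k)/2$.*

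*Proof.* Fix a strategy of some MNO $n$ with $f=\sum_{i\le k}\pi_i\ge13$, and put $s=s_k$. In this proof, all ties go to the rival $m$.

*Claim 1: the rival's best-response value is at most $F(k)+7$.*

Take any rival strategy. It earns at most $F(k)$ from the users $i\le k$. By Lemma 3(c), it earns less than 6 from the users $i>k$ whom it serves at margins at most $2s$. It remains to show that it earns less than 1 from users served at margins above $2s$.

Suppose otherwise. Let the rival raise every margin that is at most $2s$ to a value above $2s$, so large that the downlink is no longer its cheapest link to any user. It keeps its profit of at least 1, and all its margins now exceed $2s$. By Lemma 3(c), it now earns less than 6 from the users $i\le k$.

By Lemma 3(c) again, the users $i\le k$ with $\ell_i\le2s$ carry more than $f-6$ for MNO $n$. If the rival takes such a user, it does so at a higher margin and a price that is no higher, so it earns at least $\pi_i$. Hence $n$ loses less than 6 on these users and keeps more than $f-12\ge1$. This contradicts (7) and proves Claim 1.

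*Claim 2: with $\theta=2(F(k)+7)/\rho$, the users with $\pi_i\ge\theta$ carry less than 15.*

Suppose otherwise. By Lemma 3(b), the set $H$ of exposed users with $\pi_i\ge\theta$ carries at least 13. Let $i^*\in H$ have the largest margin $\ell^*$, and let the rival use margin $\ell^*/2$ everywhere.

Since $i^*$ is exposed, the rival takes her. From each user $i\in H$ that it takes, it earns at least $\pi_i/2$. Its profit is therefore at least $\theta/2$, so by Claim 1 it satisfies its equilibrium condition.

Lemma 3(c), applied to the rival's strategy with $\ell^*/4$ in place of $s$, shows that its total profit is less than 6. So $n$ loses less than 12 on $H$ and keeps more than 1. This is a $\rho$-PCE, a contradiction, and Claim 2 follows.

By Claim 2, any $\omega$ users carry at most $15+\omega\theta$. Hence

$$
F(k-\omega)\ge f-15-\frac{F(k)+7}{4}.
$$

Letting $f$ approach $F(k)$ gives $F(k-\omega)\ge\frac34F(k)-17\ge F(k)/2$. ∎

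*4) Counting the users.* Let $\tau=\lfloor\log_2(\rho/68)\rfloor+1$. Starting from $F(I)=\rho$, we can apply Lemma 4 a total of $\tau$ times. This gives $F(I-\tau\omega)\ge\rho2^{-\tau}>0$. Therefore

$$
I>\tau\omega\ge\lfloor\rho/8\rfloor\log_2(\rho/68),
$$

contrary to the hypothesis of the theorem. ∎

## References

[1] M. Zhang, L. Gao, J. Huang, and M. L. Honig, "Hybrid pricing for mobile collaborative Internet access," arXiv:1809.02917.

[2] D. M. Kreps and J. A. Scheinkman, "Quantity precommitment and Bertrand competition yield Cournot outcomes," *Bell Journal of Economics*, vol. 14, 1983.

[3] H. Dixon, "Approximate Bertrand equilibria in a replicated industry," *Review of Economic Studies*, vol. 54, 1987.

[4] P. J. Lederer and A. P. Hurter, "Competition of firms: Discriminatory pricing and location," *Econometrica*, vol. 54, 1986.

[5] "Competitive spatial price discrimination with capacity constraints," *Transportation Science*, vol. 27, no. 1, 1993, doi:10.1287/trsc.27.1.55.

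[6] L. K. Simon and W. R. Zame, "Discontinuous games and endogenous sharing rules," *Econometrica*, vol. 58, 1990.

[7] M. Babaioff, B. Lucier, and N. Nisan, "Bertrand networks," arXiv:1304.6806.

[8] I. Caragiannis, X. Chatzigeorgiou, P. Kanellopoulos, G. A. Krimpas, N. Protopapas, and A. A. Voudouris, "Efficiency and complexity of price competition among single-product vendors," arXiv:1502.03945.

[9] B. R. Chaudhury, J. Garg, E. Sharma, and J. Song, "Equilibrium pricing in oligopolistic data markets," arXiv:2608.14018.

[10] D. Bergemann, F. Castro, and G. Weintraub, "Third-degree price discrimination versus uniform pricing," arXiv:1912.05164.

[11] M.-F. Balcan, A. Blum, J. D. Hartline, and Y. Mansour, "Mechanism design via machine learning," in *Proc. IEEE FOCS*, 2005.
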